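# THE WINNING MARGIN IN COMBINATORIAL OPTIMIZATION PROBLEMS FOR WHICH EVERY SOLUTION IS ASYMPTOTICALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a problem has $m$ feasible solutions, each made of $N$ objects with i.i.d. bounded weights of variance $\sigma^2$. When $\log m=o(N)$, all solutions tie to first order. We ask by how much the best one beats those that differ from it substantially. We assume that the optimum attains the union bound to first order, and that two nearly optimal solutions are either almost disjoint or almost equal. We prove that the successive margins, multiplied by $\sqrt{2\log m/(\sigma^2N)}$, then converge to independent exponential variables of rates $1,2,3,\ldots$. Both assumptions follow from a simple count of overlapping solutions. The result applies to the random quadratic assignment problem, to the heaviest $r$-clique in $K_n$ for $\log n\ll r\ll n$, and to every problem in the class whose solutions overlap pairwise in $o(N)$ objects.

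## 1. INTRODUCTION

Let $\mathcal B$ be a family of $m$ feasible solutions. Each $\alpha\in\mathcal B$ is a set $\mathcal S(\alpha)$ of $N$ objects, and its value is $\sum_{e\in\mathcal S(\alpha)}w_e$. The weights are i.i.d. with mean $\mu$ and variance $\sigma^2>0$, and for now we take them bounded. Szpankowski [17], extending Burkard and Fincke [4], showed that when $\log m=o(N)$ the best and worst values $Z_{\max}$ and $Z_{\min}$ are both $N\mu+O(\sqrt{N\log m})$. Thus every algorithm is asymptotically optimal.

Our question concerns the top of this narrow range: *by how much does the winner win?* A slight modification of the optimal solution is not a real alternative to it, so we call two solutions *rivals* if they share at most half of their objects. We select the best solution, then its best rival, then the best common rival of these two, and so on. Let $Z_1\ge Z_2\ge\cdots$ be their values.

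We prove that, under two first-order assumptions, the margins $Z_k-Z_{k+1}$ are asymptotically the spacings of a Poisson process with exponential intensity. The assumptions say that the union bound for $Z_{\max}$ is asymptotically tight, and that nearly optimal solutions have no intermediate overlaps (an *overlap gap*, see [9]). We also give a counting condition that implies both. Under that condition,

$$\frac{(Z_{\max}-Z_{\min})(Z_1-Z_2)}{2\sigma^2N}\ \Longrightarrow\ \mathrm{Exp}(1),$$

whatever the growth of $m\to\infty$ within $\log m=o(N)$. So the narrower the range of all values, the larger the margin of the winner. The proof does not locate $Z_1$ to the precision of the margin, and we obtain no limit law for $Z_1$ itself.

The classical route to such limits has two stages. One first replaces the sums by Gaussian variables, which in general requires $\log^3m=o(N)$ [6]. One then compares with independent variables, which requires correlations $o(1/\log m)$ or a variant of this condition [1]. With stronger correlations even the Gumbel law can fail [13]. The quadratic assignment problem satisfies neither requirement. For that problem the size of $Z_{\max}-N\mu$ is known (see [14], and [7] for the constant in the case of random graphs), but I know of no limit law at the scale of the margins. Lower-tail bounds for margins in general 0/1 problems can be found in [8].

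The closest work in method is that of Biskup and Louidor [3] on the planar Gaussian free field, and of Subag and Zeitouni [16] on spherical spin glasses. They perturb the field slightly and deduce a Poisson limit from the invariance of its extremes, using Liggett's theorem [11] (see also [15]). We borrow that idea. Their proofs need sharp, model-specific estimates for the maximum. Here only first-order information is used, because reversibility of the perturbation forces each cluster of good solutions to move rigidly. At positive temperature, the passage from two-valued overlaps to Poisson–Dirichlet weights is familiar from Talagrand [18]. The existence of many nearly optimal rivals is a form of Chatterjee's multiple valley property [5]. Our last step is Stein's method of exchangeable pairs.

## 2. RESULTS

We first derive the limit law from the two first-order assumptions, and then derive these assumptions from counting. All objects depend on a parameter $n\to\infty$. We write "w.h.p." for "with probability tending to one", and $o_P$ for smallness in probability.

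### 2.1 Problems with an Overlap Gap

The following setting also allows weights that depend on the solution.

**(A)** Up to an additive term common to all solutions, the value of $\alpha$ is $X_\alpha=\sum_e\xi_e(\alpha)$. The $\xi_e$ are finitely many independent centered random vectors in $\mathbb R^{\mathcal B}$ with $|\xi_e(\alpha)|\le K$, and $\operatorname{Var}X_\alpha=V>0$ for every $\alpha$.

**(B)** $m=|\mathcal B|\to\infty$ and $K^2\log m=o(V)$.

Let $\rho(\alpha,\gamma)$ be the correlation of $X_\alpha$ and $X_\gamma$. In the model of the Introduction, $\xi_e(\alpha)=(w_e-\mu)\mathbf 1\{e\in\mathcal S(\alpha)\}$. Then $V=\sigma^2N$ and $\rho(\alpha,\gamma)=|\mathcal S(\alpha)\cap\mathcal S(\gamma)|/N$, and (B) says that $m\to\infty$ and $\log m=o(N)$. The two first-order assumptions are as follows.

**(C)** $\max_\alpha X_\alpha/\sqrt{2V\log m}\to1$ in probability.

**(D)** For every $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., all $\alpha,\gamma$ with $X_\alpha,X_\gamma\ge(1-\eta)\sqrt{2V\log m}$ satisfy $|\rho(\alpha,\gamma)|\le\varepsilon$ or $\rho(\alpha,\gamma)\ge1-\varepsilon$.

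Call $\alpha$ and $\gamma$ *rivals* if $\rho(\alpha,\gamma)\le1/2$. Let $\alpha_k$ maximize $X$ among the common rivals of $\alpha_1,\ldots,\alpha_{k-1}$, with ties broken by a fixed order. Put $Z_k=X_{\alpha_k}$, or $Z_k=-\infty$ if there is no such rival. Finally, let

$$\lambda=\sqrt{2\log m/V}.$$

**Theorem 1.** *Assume (A)–(D), and let $E_1,E_2,\ldots$ be independent exponential variables of mean one. For every fixed $k$,*

$$\lambda\,(Z_1-Z_2,\ Z_2-Z_3,\ \ldots,\ Z_k-Z_{k+1})\ \Longrightarrow\ (E_1,\ E_2/2,\ \ldots,\ E_k/k).\tag{1}$$

*Moreover, $\rho(\alpha_i,\alpha_j)\to0$ in probability for fixed $i\ne j$.*

**Proof.** Multiply all values by $\lambda$ and put $L=\log m$. From now on $V=2L$ and $|\xi_e(\alpha)|\le b:=\lambda K\to0$, and (C) says that $Z_1/2L\to1$ in probability.

For $\theta\in\mathbb R^{\mathcal B}$ let $Q(\theta)=\sum_{\alpha,\gamma}\theta_\alpha\theta_\gamma\rho(\alpha,\gamma)$. All estimates in $\theta$ below are uniform when $\|\theta\|_1$ is bounded. Since $b\to0$, Taylor expansion of each factor gives

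$$\log\mathbf E\,e^{\langle\theta,X\rangle}=LQ(\theta)+o(L).\tag{2}$$

In particular $\mathbf E\sum_\gamma e^{X_\gamma}=e^{2L+o(L)}$, so $\mathbf EZ_1\le2L+o(L)$ by Jensen's inequality.

*Step 1: resampling.* Write $\omega=(\xi_e)$. Let $\mathcal G$ be the event that $\|X\|_\infty\le3L$ and

$$\Big|\sum_e\xi_e(\alpha)\xi_e(\gamma)-2L\rho(\alpha,\gamma)\Big|\le10bL\qquad\text{for all }\alpha,\gamma .$$

The centered summands here are bounded by $2b^2$ and have total variance at most $2b^2L$. By Bernstein's inequality, each pair fails with probability at most $2m^{-3}$ once $b\le1$. Together with (2), this shows that $\mathcal G$ holds w.h.p.

Fix $\tau>0$. Obtain $\omega'$ by replacing each $\xi_e$, independently with probability $p=\tau/2L$, by an independent copy $\tilde\xi_e$. The pair $(\omega,\omega')$ is exchangeable. Primes denote quantities computed from $\omega'$, and $Y=X'-X$. Note that $\mathbf E[Y\mid\omega]=-pX$. We claim that on $\mathcal G$,

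$$\log\mathbf E[e^{\langle\theta,Y\rangle}\mid\omega]=-\tau\frac{\langle\theta,X\rangle}{2L}+\tau Q(\theta)+o(1).\tag{3}$$

Indeed, the left side is $\sum_e\log(1+pz_e)$, where

$$z_e=\mathbf E[e^{\langle\theta,\tilde\xi_e-\xi_e\rangle}-1\mid\omega]=-\langle\theta,\xi_e\rangle+(\tfrac12+o(1))v_e,\qquad v_e=\langle\theta,\xi_e\rangle^2+\mathbf E\langle\theta,\xi_e\rangle^2 .$$

We have $z_e^2=O(v_e)$, and $\sum_ev_e=4LQ(\theta)+o(L)$ on $\mathcal G$. This gives (3).

By (3) and a union bound, $\|Y\|_\infty\le2L/s$ w.h.p. for each fixed $s>0$. Hence $\|Y\|_\infty=o_P(L)$.

Call a random solution $\alpha$ *good* if $X_\alpha/2L\to1$ in probability. The same then holds for $X'_\alpha$, and conversely. Take finitely many good solutions, determined by $\omega$, whose pairwise correlations tend to zero in probability. By (3), the conditional law of their increments $Y_\alpha$ given $\omega$ converges in probability to that of i.i.d. $\mathcal N(-\tau,2\tau)$ variables.

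*Step 2: valleys move rigidly.* Given finitely many good solutions, let

$$A=\{\gamma:X_\gamma\ge(1-\eta_n)2L\}.$$

If $\eta_n\to0$ slowly enough, the following hold.

(a) W.h.p. $Z_1\le(1+\eta_n)2L$, and $A$ contains the given solutions. Each of them beats every $\gamma\notin A$, under both $X$ and $X'$.

(b) For some $\varepsilon_n\to0$, w.h.p. every pair in $A$ has $|\rho|\le\varepsilon_n$ or $\rho\ge1-\varepsilon_n$. Hence "not being rivals" is an equivalence relation on $A$. We call its classes *valleys*.

(c) For each given solution $\alpha$, we have $\sum_{\gamma\notin A}e^{3X_\gamma/2}=o_P(e^{3X_\alpha/2})$. The same holds with $X'$ in place of $X$, for the same set $A$.

Property (a) follows from (C) and $\|Y\|_\infty=o_P(L)$. Property (b) follows from (D) and the triangle inequality for $\sqrt{1-\rho}$. For (c), the sum is at most

$$e^{(1-\eta_n)L}\sum_\gamma e^{X_\gamma}\le e^{3L-\eta_nL+o_P(L)},$$

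whereas $e^{3X_\alpha/2}=e^{3L+o_P(L)}$. Passing to $X'$ costs another factor $e^{o_P(L)}$. These error terms do not depend on $\eta_n$, so we may make them $o_P(\eta_nL)$.

For $x\in\mathbb R^{\mathcal B}$ put $W_\alpha(x)=\sum_{\gamma:\,\rho(\alpha,\gamma)>1/2}e^{3x_\gamma/2}$. If $\alpha$ is good and determined by $\omega$, then

$$W_\alpha(X')=(1+o_P(1))\,e^{3Y_\alpha/2}\,W_\alpha(X).\tag{4}$$

To see this, use (c) to restrict both sums to the valley of $\alpha$. For $\gamma$ in that valley, $X_\gamma-X_\alpha=o(L)$ and $1-\rho(\alpha,\gamma)=o(1)$, uniformly. Thus (3) gives, uniformly in $\gamma$,

$$\mathbf E\big[(e^{3(Y_\gamma-Y_\alpha)/2}-1)^2\mid\omega\big]=o(1).$$

Averaging over the valley with weights proportional to $e^{3X_\gamma/2}$, which are determined by $\omega$, proves (4).

Now let $\alpha'$ be good and determined by $\omega'$. Exchanging $\omega$ and $\omega'$ shows that (4) also holds for $\alpha'$. If $\alpha$ and $\alpha'$ are not rivals, they lie in the same valley. By (c), $W_\alpha/W_{\alpha'}=1+o_P(1)$ at both $X$ and $X'$. Comparing the two instances of (4), we find

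$$Y_\alpha-Y_{\alpha'}=o_P(1)\quad\text{on the event that }\alpha,\alpha'\text{ are not rivals.}\tag{5}$$

*Step 3: every $\alpha_k$ is good.* This holds for $k=1$ by (C). Suppose it holds for $\alpha_1,\ldots,\alpha_{k-1}$ but not for $\alpha_k$. Along a subsequence, the event $\mathcal F=\{Z_k<(1-\eta)2L\}$ then has probability at least $c$, for some fixed $\eta,c>0$.

Let $W(x)=\sum_\gamma e^{3x_\gamma/2}$. For $\gamma\in A$, (3) gives $\mathbf E[e^{3Y_\gamma/2}\mid\omega]\le e^{3\tau/4+o(1)}$. By (c), Markov's inequality and exchangeability,

$$\Pr\{W(X')\le e^{-\tau}W(X)\}=\Pr\{W(X')\ge e^{\tau}W(X)\}\le2e^{-\tau/4}+o(1).$$

On $\mathcal F$, every member of $A$ fails to be a rival of some $\alpha_j$ with $j<k$. So (c) and (4) show that, on $\mathcal F$ and up to an event of vanishing probability,

$$W(X')\le k\max_{j<k}e^{3Y_{\alpha_j}/2}\,W(X).$$

Each $Y_{\alpha_j}$ is asymptotically $\mathcal N(-\tau,2\tau)$. Therefore

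$$c\le2e^{-\tau/4}+k\Pr\{\mathcal N(0,2\tau)>\tau/3-\log k\},$$

which is false for large $\tau$.

Thus all $\alpha_k$ are good. Being pairwise rivals, they have correlations tending to zero by (b). This proves the last assertion of the theorem.

Now fix $k$, and take $\alpha_j,\alpha'_j$ for $j\le k+1$ as the given solutions in Step 2. W.h.p. the $Z_j$ are the largest valley maxima of $X$, in decreasing order, and the $Z'_j$ are those of $X'$. Write $Y_j=Y_{\alpha_j}$. If $\alpha_j$ and $\alpha'_j$ lie in the same valley, then $Y_{\alpha_j}\le Z'_j-Z_j\le Y_{\alpha'_j}$. By (5),

$$Z'_j-Z_j=Y_j+o_P(1)\quad\text{on the event that }\alpha_j,\alpha'_j\text{ share a valley.}\tag{6}$$

*Step 4: little is gained by changing solutions.* By (a) and (b), w.h.p. the $j$-th largest $X$-value in any family of pairwise rivals is at most $Z_j$, for all $j\le k+1$. The same holds for $X'$ and $Z'_j$.

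For $r\le k+1$, let $T_r(x)$ be the largest sum of $x$ over $r$ pairwise rivals. This is defined for large $n$ by Step 3. Choose a maximizing family for $T_r(X)$ as a function of $\omega$, taking $\{\alpha_1,\ldots,\alpha_r\}$ whenever it is one. Let $R_r\ge0$ be $T_r(X')$ minus the $X'$-sum over the chosen family. Then w.h.p.

$$R_r=\sum_{j\le r}(Z'_j-X'_{\alpha_j}).$$

Since $\mathbf ET_r(X')=\mathbf ET_r(X)$ and $\mathbf E[Y\mid\omega]=-pX$, we have

$$\mathbf ER_r=p\,\mathbf ET_r(X)\le pr\,\mathbf EZ_1\le r\tau+o(1).\tag{7}$$

Put $g_j=Z_j-Z_{j+1}$ and $g=(g_1,\ldots,g_k)$. Pass to a subsequence along which $g$ converges in law in the compact space $[0,\infty]^k$, and call the limit $g^*$. Its law does not depend on $\tau$. By Step 1, $(g,Y_1,\ldots,Y_{k+1})$ converges in law to $(g^*,Y^*)$, where the $Y^*_j$ are i.i.d. $\mathcal N(-\tau,2\tau)$ and independent of $g^*$.

Replacing $\alpha_k$ by $\alpha_{k+1}$ in the chosen family shows that w.h.p. $R_k\ge(Y_{k+1}-Y_k-g_k)_+$. By (7),

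$$\Pr\{g^*_k=0\}\;\mathbf E\min\{1,\mathcal N(0,4\tau)_+\}\le k\tau .$$

The expectation is of order $\sqrt\tau$ as $\tau\to0$. Hence

$$\Pr\{g^*_k=0\}=0.\tag{8}$$

*Step 5: identification of the limit.* Let $f(g)=\varphi(g_1,\ldots,g_{k-1})\psi(g_k)$. Here $\varphi\ge0$ is smooth with compact support in $(0,\infty)^{k-1}$, and $\psi$ is smooth, zero near $0$ and constant near $\infty$. Extend $f$ by zero to negative arguments. Choose $\delta>0$ so that $f(g)=0$ when $\min_jg_j<4\delta$. Below, $\tau<1$ and the constants in $O(\tau)$ depend only on $k$ and $f$.

The variable $S=\tau^{-1/2}\sum_{j\le k}(Z'_j-Z_j)$ changes sign when $\omega$ and $\omega'$ are exchanged. Therefore

$$\mathbf E\big[(f(g)+f(g'))\sin S\big]=0,\tag{9}$$

where we set the integrand to zero in the negligible case that $Z_{k+1}$ or $Z'_{k+1}$ is infinite.

Put $R=R_{k+1}$, $D_j=Y_j-Y_{j+1}$ and $D=(D_1,\ldots,D_k)$. Let $\mathcal H$ be the event that $R\le\delta/2$, that $|Y_j|\le\delta/4$ for all $j\le k+1$, and that the w.h.p. statements above hold. By (7) and Step 1, $\Pr\{\mathcal H^c\}\le O(\tau)+o(1)$.

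Let $y_1\ge\cdots\ge y_{k+1}$ be the values $X'_{\alpha_j}$ in sorted order. On $\mathcal H$, Step 4 gives

$$y_j\le Z'_j\le y_j+R,\qquad|y_j-Z_j|\le\delta/4 .$$

In particular $|g'_j-g_j|\le\delta$. There are two cases on $\mathcal H$.

* If $\min_jg_j<2\delta$, then $f(g)=f(g')=f(g+D)=0$.

* If $\min_jg_j\ge2\delta$, then $y_j=X'_{\alpha_j}$ for all $j$, so $|g'_j-g_j-D_j|\le R$. Also, for $j\le k$,
$$Z'_{j+1}\le Z_{j+1}+3\delta/4<Z_j-\delta/4\le X'_{\alpha_j}.$$
Only the valleys of $\alpha'_1,\ldots,\alpha'_j$ contain $X'$-values above $Z'_{j+1}$. They must therefore be the valleys of $\alpha_1,\ldots,\alpha_j$. This holds for each $j\le k$, so $\alpha_j$ and $\alpha'_j$ share a valley. By (6), $S=\tau^{-1/2}\sum_{j\le k}Y_j+o_P(1)$.

The function $f$ is bounded and Lipschitz, and $\mathbf ER\le O(\tau)+o(1)$. So we may pass to the limit in (9) and obtain

$$\mathbf E\big[(f(g^*)+f(g^*+D^*))\sin S^*\big]=O(\tau),$$

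where $S^*=\tau^{-1/2}\sum_{j\le k}Y^*_j$ and $D^*_j=Y^*_j-Y^*_{j+1}$.

The variable $S^*$ is $\mathcal N(-k\sqrt\tau,2k)$. The $D^*_j$ are centered, and $\operatorname{Cov}(S^*,D^*_j)=2\sqrt\tau\,\mathbf 1\{j=k\}$. Hence

$$\mathbf E\sin S^*=-e^{-k}\sin(k\sqrt\tau),\qquad\mathbf E[D^*_j\sin S^*]=2\sqrt\tau\,e^{-k}\cos(k\sqrt\tau)\,\mathbf 1\{j=k\}.$$

Expand $f(g^*+D^*)$ to first order. The remainder has expectation $O(\tau)$. Dividing by $2\sqrt\tau e^{-k}$ and letting $\tau\to0$, we arrive at

$$\mathbf E\big[\varphi(g^*_1,\ldots,g^*_{k-1})\,(\psi'(g^*_k)-k\psi(g^*_k))\big]=0.\tag{10}$$

Consider the finite measure $\nu(\cdot)=\mathbf E[\varphi\,;\,g^*_k\in\cdot\,]$ on $[0,\infty]$. With compactly supported $\psi$, (10) says that $\nu'=-k\nu$ on $(0,\infty)$ in the sense of distributions. So $\nu$ is a multiple of $e^{-kx}dx$ there. Taking $\psi=1$ near infinity then gives $\nu\{\infty\}=0$, and (8) gives $\nu\{0\}=0$. Thus $\nu$ is $\mathbf E\varphi$ times the law of $E_k/k$.

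By induction on $k$, the first $k-1$ coordinates of $g^*$ have the law in (1), and in particular they lie in $(0,\infty)$. Since $\varphi$ is arbitrary, $g^*_k$ is independent of them and has the law of $E_k/k$. Every subsequential limit is therefore the one in (1). ■

**Remark 1.** The threshold $1/2$ is immaterial. Suppose rivalry is any symmetric relation that holds when $\rho\le c$ and fails when $\rho\ge1-c$, for a fixed $c>0$. By Step 3 and (D), it selects the same $\alpha_1,\ldots,\alpha_k$ w.h.p.

**Remark 2.** Neither (B) nor (D) can be dropped. For disjoint solutions with fair 0/1 weights and $\log m\sim cN$, the margins are integers while $\lambda$ tends to a positive constant, so (1) fails.

For (D), let a solution consist of two blocks of $N/2$ objects, chosen from two families of $\sqrt m$ blocks each, all disjoint. Then (C) holds, but overlaps equal to $1/2$ occur at the top. Each family alone has the same $\lambda$ and satisfies (1). The margin $\lambda(Z_1-Z_2)$ is the smaller of their two margins, and so it converges to $E_1/2$.

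### 2.2 A Counting Criterion

The next assumption involves only the correlations. The same curve appears, in non-strict form, in the work of Niles-Weed and Zadik [12] on a planted model.

**(E)** For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, all $\alpha$ and all $q\in[\varepsilon,1-\varepsilon]$,

$$\#\{\gamma:\rho(\alpha,\gamma)\ge q\}\le m^{\frac{1-q}{1+q}-c}.$$

**Theorem 2.** *Assumptions (A), (B) and (E) imply (C) and (D), and hence (1).*

**Proof.** We use the standard first and second moment arguments, in the normalization of the previous proof. Let $A_\eta=\{\alpha:X_\alpha\ge(1-\eta)2L\}$, and let $q\in[0,1]$. If $\rho(\alpha,\gamma)\le q+\eta$, apply (2) with $\theta_\alpha=\theta_\gamma=1/(1+q)$ and the other coordinates zero. This gives

$$\Pr\{\alpha,\gamma\in A_\eta\}\le m^{-\frac2{1+q}+6\eta+o(1)}.\tag{11}$$

By (E), for $q\in[\varepsilon,1-\varepsilon]$ there are at most $m^{2/(1+q)-c}$ ordered pairs with $\rho\ge q$. Take $\eta<\min\{c/6,\varepsilon/2\}$, and cover $[\varepsilon,1-\varepsilon]$ by finitely many intervals $[q,q+\eta]$. Then (11) shows that w.h.p. no pair in $A_\eta$ has its correlation in $[\varepsilon,1-\varepsilon]$. The expected number of pairs in $A_\eta$ with $\rho<-\varepsilon$ is at most $m^{4\eta-2\varepsilon+o(1)}=o(1)$, by (2) with $\theta_\alpha=\theta_\gamma=1$. This proves (D).

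For (C), let $1/\eta$ be a large integer. Under the measure tilted by $e^{X_\alpha}$, (2) shows that $X_\alpha/2L\to1$ in probability. Undoing the tilt gives

$$\Pr\{|X_\alpha-2L|\le2\eta L\}\ge m^{-1-2\eta-o(1)}.$$

Hence $\mathbf E|A_\eta|\ge m^{-2\eta-o(1)}$. Summing (11) over $q=0,\eta,\ldots,1-\eta$, with the trivial count $m^2$ for $q=0$ and (E) otherwise, gives $\mathbf E|A_\eta|^2\le m^{6\eta+o(1)}$. Therefore

$$\Pr\{Z_1\ge(1-\eta)2L\}\ge m^{-10\eta-o(1)}.$$

The inequality of Klein and Rio [10, Theorem 1.1] concerns a maximum $Z$ of sums of independent centered terms bounded by $b$, each sum having variance at most $V$. It states that

$$\Pr\{Z\ge\mathbf EZ+x\}\le\exp\Big(-\frac{x^2}{2V+4b\,\mathbf EZ+3bx}\Big).$$

For $Z=Z_1$ and $x=uL$ the right side is $m^{-u^2/4+o(1)}$. Comparing the two bounds, we get $\liminf\mathbf EZ_1/L\ge2-2\eta-\sqrt{40\eta}$. Since $\eta$ is arbitrary, $\mathbf EZ_1=2L+o(L)$.

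Finally, let $\ell=\log\mathbf E\sum_\gamma e^{X_\gamma}=2L+o(L)$. Then $\Pr\{Z_1>\ell+x\}\le e^{-x}$, so $\mathbf E|Z_1-\ell|\le2+\ell-\mathbf EZ_1=o(L)$. This proves (C). ■

**Corollary.** *Assume (A), (B) and (E). Then*

$$\frac{(Z_{\max}-Z_{\min})(Z_1-Z_2)}{2V}\Longrightarrow E_1 .$$

*For fixed $t>0$, the number of $j$ with $Z_j\ge Z_1-t/\lambda$ converges in law to a geometric variable on $\{1,2,\ldots\}$ with mean $e^t$.*

**Proof.** The assumptions also hold for $-X$. So $Z_{\max}-Z_{\min}\sim2\sqrt{2V\log m}=2V\lambda$ in probability, and the first claim follows from (1). For the second, $\Pr\{\sum_{j\le r}E_j/j\le t\}=(1-e^{-t})^r$. ■

## 3. APPLICATIONS

We verify (E) in three cases. Each is stated for maximization, and changing signs gives the version for minimization.

### 3.1 The Quadratic Assignment Problem

The value of a permutation $\pi$ is $\sum_{i,j\le n}a_{ij}b_{\pi(i)\pi(j)}$. Let the two matrices be independent. Let each have i.i.d. entries from a fixed law with finite tenth moment, and with variances $\sigma_a^2,\sigma_b^2>0$. Call two permutations rivals if they agree in at most $n/2$ places. We show that (1) holds with

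$$\lambda=\frac1{\sigma_a\sigma_b}\sqrt{\frac{2\log n}{n}}.$$

W.h.p. no entry exceeds $n^{1/5}$ in absolute value, and we condition on this event. The entries remain independent, and their variances converge to $\sigma_a^2$ and $\sigma_b^2$. Let $\tilde a_{ij}$ and $\tilde b_{ij}$ be the centered entries. Centering changes all values by the same amount.

For a permutation $\kappa$ with $un$ fixed points, the sum $\sum_{i,j}\tilde b_{ij}\tilde b_{\kappa(i)\kappa(j)}$ has mean $u^2n^2\operatorname{Var}\tilde b_{11}$. Changing one entry changes this sum by at most $16n^{2/5}$. By the bounded differences inequality, it deviates from its mean by more than $n^{1.95}$ with probability at most $2\exp(-n^{1.1}/128)$. So w.h.p. no such deviation occurs for any of the $n!$ permutations.

Fix such a matrix $\tilde b$, and put $\xi_{ij}(\pi)=\tilde a_{ij}\tilde b_{\pi(i)\pi(j)}$. Then (A) holds with $K=4n^{2/5}$ and $V\sim\sigma_a^2\sigma_b^2n^2$. Since $\log m\sim n\log n$, (B) holds too. Two permutations that agree in $un$ places have correlation $u^2+o(1)$, uniformly.

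At most $2^n\lfloor(1-u)n\rfloor!=m^{1-u+o(1)}$ permutations agree with a given one in at least $un$ places. Condition (E) now follows from

$$\frac{1-u^2}{1+u^2}-(1-u)=\frac{u(1-u)^2}{1+u^2}>0\qquad(0<u<1).\tag{12}$$

Theorem 2 and Remark 1 complete the argument.

The same proof works for symmetric matrices, with unordered pairs as objects, because transposed pairs contribute only $O(n)$ to the mean above. For example, align two independent random graphs $G(n,1/2)$ so as to maximize the number of common edges. Here $V\sim n^2/32$. The best alignment beats its best rival by a number of edges which, divided by $\frac18\sqrt{n/\log n}$, converges in law to $E_1$.

### 3.2 The Weighted Clique Problem

Give the edges of $K_n$ i.i.d. weights from a fixed bounded law of variance $\sigma^2>0$. The solutions are the cliques on $r$ vertices, where $r/\log n\to\infty$ and $r=o(n)$. Then $N=\binom r2$ and $\log m\sim r\log(n/r)=o(N)$.

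Two cliques that share $ur$ vertices have correlation $u^2+o(1)$. For $u$ bounded away from $1$, the number of cliques sharing at least $ur$ vertices with a given one is at most

$$2^r\Big(\frac{en}{(1-u)r}\Big)^{(1-u)r}=m^{1-u+o(1)}.$$

So (12) again gives (E), and (1) holds with $\lambda=(2/\sigma)\sqrt{\log(n/r)/r}$. For the related problem of the heaviest submatrix of a Gaussian matrix, a limit law for the optimum is proved in [2] when the side is at most of order $\log n/\log\log n$.

### 3.3 Problems with Nearly Disjoint Solutions

Return to the model of the Introduction, with $m\to\infty$ and $\log m=o(N)$. Suppose that distinct solutions share $o(N)$ objects, uniformly but at an arbitrarily slow rate. Then (E) is immediate, and for large $n$ any two distinct solutions are rivals. Thus (1) describes the spacings between the largest of *all* $m$ values.

No such universal law can hold for the optimum alone. Adding to every solution a common set of $N'$ objects, with $N/\log m\ll N'\ll N$, preserves the hypotheses. It also adds to $Z_1$ a fluctuation much larger than $1/\lambda$.

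The conclusion extends to centered Gaussian vectors in $\mathbb R^m$ with unit variances whose off-diagonal correlations are at most $r_m\to0$. For each $m$, such a vector is a limit in law of sums as in (A), with the same covariance and arbitrarily small $K$. Since order statistics are continuous functions, a diagonal argument gives (1) for its top spacings, with $\lambda=\sqrt{2\log m}$. Neither Berman's condition $r_m\log m\to0$ nor stationarity is needed.
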